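# Decay of the Cost of Not Arbitrarily Splitting under Generic Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Restricting split ratios to multiples of $1/p$ is known to cost a network $O(1/p)$ in utility. This paper asks how fast that cost really vanishes on a fixed network with linear or logarithmic utilities. For almost every capacity vector, the order $1/p$ is tight exactly when the bottleneck loads determine both the total rate of some user and a part of its split. We then give a rank formula $\gamma$ and prove that the cost is $p^{-\gamma+o(1)}$ for most $p$ in three classes of networks. This holds for almost every capacity vector and, in the logarithmic case, almost every choice of user weights. For linear utilities with generic weights, the classes include every network. When users with weighted logarithmic utilities each split over two parallel links and form a connected graph with a cycle, $\gamma$ is twice the strength of the graph. Generic capacities are necessary: we exhibit a network whose cost is zero exactly when $p$ is composite.**

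## I. Introduction

A router divides traffic among paths with finite precision, and more precision takes more table space. An operator therefore needs to know what each increase in precision buys. Bi and Tang [1] posed this problem in the network utility maximization framework, extending the study of single-path routing in [2]. They required all split ratios to be multiples of $1/p$ and called the resulting utility loss the *cost of not arbitrarily splitting*. By computing the worst loss from rounding one user, they bounded this cost by a quantity of order $1/p$.

The same constraint appears in uniform splittable flows [3], and related constraints arise in the design of forwarding tables [4]–[6]. Recently, Wang and Tan [7] bounded the load deviations caused by randomized rounding of split ratios. We know of no earlier work that determines the decay of the optimal cost on a fixed network, or that improves on the order $1/p$ for generic instances.

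There is reason to expect a faster decay. A link sees only the sum of the rounding errors of its users, and errors of users with different rates can be made to cancel. Users can also adjust their total rates to absorb what remains.

This paper studies two questions about a fixed network with generic capacities. The first is when the order $1/p$ is tight. Section III answers it for every network by a linear algebra test. The second is what the true order is. Section IV gives a lower bound for every network and matches its exponent in three classes. For example, let $N\ge K\ge2$ users with generically weighted logarithmic utilities share $K$ parallel links. Their cost is $p^{-2N+o(1)}$ for most $p$, so a loss of $\varepsilon$ calls for a granularity of about $\varepsilon^{-1/(2N)}$, where the bound of [1] asks for $\varepsilon^{-1}$. All these results are asymptotic, with constants that depend on the instance.

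Cancellation among generic numbers is familiar from number partitioning, from which we borrow the second moment method and its Fourier form [8], [9]. Our other main tool is a theorem of Aka, Breuillard, Rosenzweig and de Saxcé [10], which rests on the work of Kleinbock and Margulis [11]. That theorem concerns linear maps and handles fixed total rates. With adjustable totals the problem is bilinear, and we give a separate argument.

## II. Model and Notation

We use the model of [1]. There are $L$ links with capacity vector $c>0$, and $N$ users. User $i$ has a link-path incidence matrix $R^i$ with nonzero columns and a rate vector $x^i$. The multipath problem is

$$\max\ \sum_{i=1}^N U^i(\|x^i\|_1)\quad\text{s.t.}\quad \sum_{i=1}^N R^ix^i\le c,\quad x^i\ge0. \tag{1}$$

The utilities are either all linear, $U^i(s)=w_is$, or all logarithmic, $U^i(s)=w_i\log s$, with weights $w_i>0$. The bounds in [1] are for $w_i=1$. Let $\mathrm{opt}_M$ be the value of (1). Let $\mathrm{opt}_G(p)$ be its value when $px^i/\|x^i\|_1$ must be an integer vector whenever $x^i\ne0$. We study

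$$\mathrm{cost}(p)=\mathrm{opt}_M-\mathrm{opt}_G(p).$$

A statement holds *for most $p$* if its exceptions have natural density zero. The cost *has exponent* $\gamma<\infty$ if, for every $\eta>0$, it lies between $p^{-\gamma-\eta}$ and $p^{-\gamma+\eta}$ for most $p$. It has exponent $\infty$ if it is zero for all large $p$. "Almost every" refers to Lebesgue measure, and implied constants never depend on $p$.

A path is *active* if some optimal solution of (1) uses it. A link is a *bottleneck* if every optimal solution saturates it. These two sets form the *pattern* of the instance. Averaging optimal solutions gives an *interior optimum*, one that uses all active paths and saturates only the bottlenecks. There are finitely many patterns, so we fix one and consider only the instances that have it.

Suppose there are $q$ bottlenecks, with capacity vector $\bar c$, and that users $1,\dots,n$ have active paths. Let $A$ be the incidence matrix of bottlenecks and active paths. Since $\bar c$ lies in the column space of $A$, we may assume that $A$ has rank $q$ after discarding a null set of capacities.

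Let $r_i$ be the column of $A$ for the first active path of user $i$. Subtract $r_i$ from each of its other columns to form a matrix $B^i$, and let $\theta^i$ list the traffic shares of those other paths. The splits $\theta=(\theta^1,\dots,\theta^n)$ form a full-dimensional polytope $\Theta\subset\mathbb R^k$, and the allowed splits are $\Theta_p=\Theta\cap p^{-1}\mathbb Z^k$. With total rates $s\in\mathbb R^n$, the bottleneck load is

$$P(\theta)s=\sum_i s_ir_i+T_s\theta,$$

where $P(\theta)$ has columns $r_i+B^i\theta^i$ and $T_s=[s_1B^1\ \cdots\ s_nB^n]$.

Let $V_i$ be the column space of $B^i$, and put

$$V=\sum_iV_i,\qquad D=\Big\{\delta\in\mathbb R^n\ \Big|\ \sum_i\delta_ir_i\in V\Big\}.$$

Thus $V$ consists of the load changes obtainable by re-splitting, and $D$ consists of the changes of totals that re-splitting can offset. If $V=0$, rounding the split of an interior optimum changes no bottleneck load, so the cost is zero for large $p$. We assume $V\ne0$ from now on.

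For a rational subspace $Z\subseteq V$, define

$$m(Z)=\sum_i\dim\frac{V_i+Z}{Z},\qquad d(Z)=\dim\frac VZ,\qquad h(Z)=\min_{\theta\in\Theta}\dim\frac{V}{Z+P(\theta)D}.$$

Then $h\le d\le m$. Since $V+\operatorname{im}P(\theta)=\mathbb R^q$ and $V\cap\operatorname{im}P(\theta)=P(\theta)D$, the last dimension is also the codimension of $Z+\operatorname{im}P(\theta)$ in $\mathbb R^q$. For $0\le\sigma\le1$, set

$$\gamma_\sigma=\min_{Z\ne V}\frac{m(Z)}{\sigma d(Z)+(1-\sigma)h(Z)}\in[1,\infty]. \tag{2}$$

Our candidate exponent is $\gamma=\gamma_0$ for linear utility and $\gamma=\gamma_{1/2}$ for logarithmic utility. The number $\gamma_1$ will govern rounding with fixed totals. Its definition is a dimension condition of the kind that occurs in Brascamp–Lieb inequalities [12].

Formula (2) comes from a volume count. Modulo $Z$, there are about $p^{m}$ allowed splits. At a loss of $\varepsilon$, the totals can move by about $\varepsilon^\sigma$, which moves the load in $d-h$ directions. To reach a typical capacity vector, we therefore need $p^m\varepsilon^{\sigma(d-h)+h}\gtrsim1$.

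## III. Deciding When the Order $1/p$ Is Tight

We first replace the utility loss by a distance. We then show that generic instances have generic optimal solutions, and use these two facts to answer the first question.

### A. Reduction to the Bottleneck Loads

By duality, there are prices $\mu\ge0$ on the bottlenecks such that every path costs at least the marginal utility of its user, with equality on active paths. In particular, $\mu\in V^\perp$. In the logarithmic case $n=N$, the optimal totals $s$ are unique, and

$$w_i=s_i\,\mu\cdot r_i,\qquad \bar c=\sum_is_ir_i+z,\qquad z\in V. \tag{3}$$

For fixed $w$, (3) expresses $\bar c$ as a smooth function of $(\mu,z)$ on an open subset of $V^\perp\times V$. It also expresses $(w,\bar c)$ as a smooth function of $(s,\mu,z)$. Each map is between spaces of equal dimension, so it sends null sets to null sets.

*Lemma 1:* For any fixed weights and almost every $c$, the prices can be chosen so that $\mu>0$ and every inactive path costs strictly more than the marginal utility of its user.

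*Proof:* For linear utility this is strict complementarity [13]. For logarithmic utility, start from an interior optimum. The unit vector of a bottleneck is not in $V$, since otherwise a small re-splitting would unload that link without changing the totals. If an inactive path of user $i$ has bottleneck column $a$, then $a-r_i\notin V$. Otherwise we could move some traffic to this path and restore the loads by re-splitting. Each possible tie therefore confines $\mu$ to a proper subspace of $V^\perp$. By (3), ties occur for a null set of capacities. ■

Define the *defect* of totals $s'\ge0$ and a split $\theta'$ by

$$E(s',\theta')=\|P(\theta')s'-\bar c\|+\kappa\|s'-s\|^2,$$

where $\kappa=0$ for linear utility and $\kappa=1$ for logarithmic utility.

*Lemma 2:* Suppose the conclusion of Lemma 1 holds.

1) For every $p$ there are $s'\ge0$ and $\theta'\in\Theta_p$ with $E(s',\theta')=O(\mathrm{cost}(p))$.
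2) Every interior optimum $(s,\theta)$ has a neighborhood in which $\mathrm{cost}(p)=O(E(s',\theta'))$ whenever $\theta'\in\Theta_p$.

*Proof:* Take a feasible routing with totals $s'$ and bottleneck load $\ell$. Let $\nu_i$ be the marginal utility of user $i$ at the optimum, and let $\pi^i_j$ be the price of its path $j$. Since $\sum_i\nu_is_i=\mu\cdot\bar c$, the loss of the routing equals

$$\sum_i\big[U^i(s_i)+\nu_i(s_i'-s_i)-U^i(s_i')\big]+\mu\cdot(\bar c-\ell)+\sum_{i,j}(\pi^i_j-\nu_i)x^i_j. \tag{4}$$

All terms are nonnegative. The first sum vanishes for linear utility. For logarithmic utility it is at least a constant times $\|s'-s\|^2$, because feasible totals are bounded, and it is $O(\|s'-s\|^2)$ near $s$.

For the first claim, apply (4) to a routing that attains $\mathrm{opt}_G(p)$. The bottleneck slacks, the rates on inactive paths and $\kappa\|s'-s\|^2$ are all $O(\mathrm{cost}(p))$. Delete the users without active paths. Move the inactive traffic of every other user to its first active path. This preserves granularity and the remaining totals, and changes the load by $O(\mathrm{cost}(p))$.

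For the second claim, only bottlenecks can be overloaded near an interior optimum. Dividing all rates by $1+O(\|P(\theta')s'-\bar c\|)$ restores feasibility and keeps the splits. Now apply (4). ■

### B. Choosing a Generic Optimal Solution

*Lemma 3:* Let $\mathcal N\subset\mathbb R_{>0}^n\times\Theta$ be a Borel null set. There is an interior optimum outside $\mathcal N$ in each of the following cases:

1) for fixed $w$ and almost every $c$, if the utility is linear or $D=0$;
2) for almost every $(w,c)$, if the utility is logarithmic;
3) for fixed $w$ and almost every $c$, if $\{\theta\mid(s,\theta)\in\mathcal N\}$ is null for every $s$.

*Proof:* The change of variables from $(s,\theta)$ to path rates $x$ preserves null sets. If $D=0$, the load $Ax$ determines the totals. So in the first case, the interior optima form a nonempty open subset of $\{x\mid Ax=\bar c\}$. By Fubini's theorem, $\mathcal N$ is null in almost every such fiber.

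For the other cases we may assume logarithmic utility. The interior optima then form a nonempty open subset of $\{s\}\times\{\theta\mid T_s\theta=z\}$, with $s,z$ as in (3). Since $T_s$ maps onto $V$, the pairs $(s,z)$ whose fiber meets $\mathcal N$ in positive measure form a null set. In the third case, this set has a null slice for every $s$. The two maps given by (3) finish the proof. ■

### C. The Dichotomy

Let $\mathcal R$ be the row space of $A$. It consists of the linear functions of the path rates that can be read from the bottleneck loads. Let $\mathbf 1_i$ be the indicator vector of the active paths of user $i$.

*Definition 1:* User $i$ is *critical* if $\mathcal R$ contains $\mathbf 1_i$ and a second, linearly independent vector supported on the paths of user $i$.

Write $\langle t\rangle$ for the distance from $t$ to the nearest integer.

*Theorem 4:* Fix any network, either utility, and any weights. For almost every $c$ the following holds.

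1) If some user is critical, there are $C>0$ and an irrational $\xi$ such that $\langle p\xi\rangle/(Cp)\le\mathrm{cost}(p)\le C/p$ for all $p$.
2) If no user is critical, then $\mathrm{cost}(p)=o(1/p)$.

In the first case, equidistribution of $p\xi$ modulo one [14] shows that the cost has exponent 1, and that it is at least $1/(4Cp)$ on a set of density $1/2$.

*Proof:* For $u=(u^1,\dots,u^n)\in\mathbb Z^k$, let $\hat u^i$ denote $u^i$ padded with zeros to a vector indexed by all active paths.

Rounding the split of an interior optimum gives the bound $O(1/p)$ by Lemma 2. If user $i$ is critical, there are independent $y,y'$ and an integer vector $u^i\ne0$ with $A^Ty=\mathbf 1_i$ and $A^Ty'=\hat u^i$. The number $\xi=(y'\cdot\bar c)/(y\cdot\bar c)$ is irrational for almost every $c$. The pair $(s',\theta')$ from Lemma 2 satisfies

$$s_i'=y\cdot\bar c+O(\mathrm{cost}(p)),\qquad s_i'\,u^i\cdot\theta'^i=y'\cdot\bar c+O(\mathrm{cost}(p)).$$

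Hence $|u^i\cdot\theta'^i-\xi|=O(\mathrm{cost}(p))$. Since $p\,u^i\cdot\theta'^i$ is an integer, the first claim follows.

Now suppose that no user is critical. For nonzero $u\in\mathbb Z^k$, put

$$g_u(s,\theta)=\sum_i\frac{\hat u^i-(u^i\cdot\theta^i)\mathbf 1_i}{s_i}.$$

We claim that, for almost every $c$, some interior optimum has $g_u(s,\theta)\notin\mathcal R$ for all such $u$. For fixed $u$ and $s$, the condition $g_u\in\mathcal R$ is affine in $\theta$, so it holds either on a null set or identically. The third case of Lemma 3 avoids all the null sets.

Suppose the condition holds identically, and let $I=\{i\mid u^i\neq0\}$. Varying $\theta^i$ shows that $\mathbf 1_i\in\mathcal R$ for $i\in I$. It follows that $\sum_{i\in I}\hat u^i/s_i\in\mathcal R$. No single $\hat u^i$ with $i\in I$ lies in $\mathcal R$, since no user is critical. Thus $(1/s_i)_{i\in I}$ lies in a proper subspace that depends only on $u$. But $\mathbf 1_i=A^Ty_i$ for independent vectors $y_i$, and $s_i=y_i\cdot\bar c$. This confines $c$ to a null set and proves the claim.

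Fix such an optimum and let $\mathcal T=\{v\in\mathbb R^k\mid T_sv\in\operatorname{im}P(\theta)\}$. If a nonzero $u\in\mathbb Z^k$ were orthogonal to $\mathcal T$, then $u=T_s^Ty$ for some $y\perp\operatorname{im}P(\theta)$. This gives $(B^i)^Ty=u^i/s_i$ and $y\cdot r_i=-u^i\cdot\theta^i/s_i$. Then $A^Ty=g_u(s,\theta)$, a contradiction. By Kronecker's theorem [14], $\mathcal T$ is dense in the torus $\mathbb R^k/\mathbb Z^k$.

Given $\eta>0$, compactness yields a bounded subset of $\mathcal T$ that is $\eta$-dense in the torus. So for every $p$ there is an integer vector $\alpha=p\theta+v+e$ with $v$ in this subset and $\|e\|\le\eta$. Choose a bounded $\delta$ with $P(\theta)\delta=-T_sv$. Then

$$E(s+\delta/p,\ \alpha/p)\le\|T_s\|\eta/p+O_\eta(p^{-2}).$$

Since $\eta$ is arbitrary, Lemma 2 gives $\mathrm{cost}(p)=o(1/p)$. ■

## IV. Calculating the Decay Exponent

We now turn to the second question. There are three steps:

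1) Make the volume count rigorous, which bounds the cost from below.
2) Round all users jointly with their totals fixed, which achieves the exponent $\gamma_1$.
3) Let the totals move as well, which achieves $\gamma_\sigma$ when each user has at most two active paths.

### A. A Lower Bound for Every Network

*Lemma 5:* If measurable sets $X_p$ have measure $O(p^{-\zeta})$ for some $\zeta>0$, then almost every point lies outside $X_p$ for most $p$.

*Proof:* The function $\sum_p\mathbf 1_{X_p}/p$ is integrable, hence finite almost everywhere. A set of integers with a finite sum of reciprocals has density zero. ■

*Theorem 6:* Fix any network, either utility, and any weights. For almost every $c$ and every $\tau>\gamma$, we have $\mathrm{cost}(p)\ge p^{-\tau}$ for most $p$.

*Proof:* Let $Z$ attain the minimum in (2), and write $m,d,h$ for its three values. Take a rational $\tau'$ with $\gamma<\tau'<\tau$, and put $\varepsilon=p^{-\tau'}$. If $p$ is large and $\mathrm{cost}(p)<p^{-\tau}$, Lemma 2 gives $s'$ and $\theta'\in\Theta_p$ with defect at most $\varepsilon$.

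Modulo $Z$, the vector $pB^i\theta'^i$ is a point of norm $O(p)$ in a fixed lattice of rank $\dim((V_i+Z)/Z)$. Therefore $P(\theta')$ takes only $O(p^m)$ values modulo $Z$.

For linear utility, $\bar c$ is within $\varepsilon$ of one of the $O(p^m)$ subspaces $Z+\operatorname{im}P(\theta')$. Each has codimension at least $h$. In any bounded region, such $\bar c$ have measure $O(p^m\varepsilon^h)$.

For logarithmic utility, fix $s$ and let $z$ in (3) vary. The vector $\delta=s'-s$ has norm at most $\sqrt\varepsilon$. It is within $O(\varepsilon)$ of $D$, because $\sum_i\delta_ir_i$ is within $\varepsilon$ of $V$. Moreover,

$$z=T_s\theta'+P(\theta')\delta+O(\varepsilon).$$

In $V/Z$, the point $z$ is thus within $O(\varepsilon)$ of one of $O(p^m)$ discs of radius $O(\sqrt\varepsilon)$ and dimension at most $d-h$. In any bounded region, such $z$ have measure $O(p^m\varepsilon^{(d+h)/2})$.

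Both bounds are negative powers of $p$, so Lemma 5 applies. In the logarithmic case, we then use (3) to pass from $z$ to $c$. ■

### B. Rounding with Fixed Totals

We use two known results.

The first is [10, Theorem 1.2]. Let $\mathcal M$ be a connected analytic manifold of real $j\times k$ matrices, with $1\le j<k$, whose Zariski closure is defined over $\mathbb Q$. Put

$$\beta=\max_W\frac{\dim W}{\max_{H\in\mathcal M}\dim HW}-1,$$

where $W$ ranges over the nonzero rational subspaces of $\mathbb R^k$. Then for almost every $H\in\mathcal M$ and every $\beta'>\beta$, all but finitely many $u\in\mathbb Z^k$ satisfy $\|Hu\|>\|u\|^{-\beta'}$.

The second is Khinchine's flatness theorem [15]. There is a constant $\omega_k$ such that a convex body $\mathcal C\subset\mathbb R^k$ contains an integer point whenever $\max_{v,v'\in\mathcal C}u\cdot(v-v')>\omega_k$ for all nonzero $u\in\mathbb Z^k$.

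*Lemma 7:* For almost every $s>0$, the following holds. For every interior point $\theta$ of $\Theta$ and every $\tau<\gamma_1$, there are $\theta_p\in\Theta_p$ with $\theta_p\to\theta$ and $\|T_s(\theta_p-\theta)\|=O(p^{-\tau})$.

*Proof:* Ordinary rounding suffices for $\tau\le1$, so assume $1<\tau<\gamma_1$. Then $k\ge m(0)>\dim V$. Let $T=[B^1\ \cdots\ B^n]$, and let the rows of $G$ be a rational basis of $\ker T$. Let $J_t$ multiply the $i$th block of $\mathbb R^k$ by $t_i$. When $t_i=1/s_i$, the rows of $GJ_t$ span $\ker T_s$. The family $\mathcal M=\{GJ_t\mid t>0\}$ is an open convex subset of a rational linear space, so the first result applies to it.

We claim that $\beta\le1/(\gamma_1-1)$. Like [10], we use a symmetry to restrict the subspaces that need checking. Given a rational $W$, take $t=(\lambda,\lambda^2,\dots,\lambda^n)$ and let $\lambda\to\infty$. An echelon basis shows that $J_tW$ tends to a direct sum $W'=\bigoplus_iW_i$ of rational subspaces of the blocks. Rank cannot increase in a limit, so $\dim GW'\le\max_t\dim GJ_tW$.

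The kernel of $G$ is $T^TV$, and $T^T$ is injective on $V$. Putting $Y=\{y\in V\mid T^Ty\in W'\}$, we get

$$\dim GW'=\dim W-\dim Y.$$

Let $Z=V\cap Y^\perp$, so that $d(Z)=\dim Y$. The space $W_i$ contains $(B^i)^TY$, which has dimension $\dim((V_i+Z)/Z)$. Hence $\dim W\ge m(Z)\ge\gamma_1\dim Y$. It follows that $\dim GW'\ge(1-1/\gamma_1)\dim W$, which proves the claim.

Choose $a$ with $\tau-1<a<\gamma_1-1$, and $\beta'>\beta$ with $a\beta'<1$. Take $s$ outside the null set given by [10], and $t_i=1/s_i$. No nonzero integer vector lies in the kernel of $GJ_t$, since its multiples would be infinitely many exceptions. So $\|GJ_tu\|$ is at least a constant times $\|u\|^{-\beta'}$ for all nonzero $u\in\mathbb Z^k$.

Put $Q=p/\log p$ and

$$\mathcal C=\{v\mid\|v\|\le Q,\ \|T_sv\|\le Q^{-a}\}.$$

This body contains the ball of radius $Q$ in $\ker T_s$, and also a full-dimensional ball of radius proportional to $Q^{-a}$. Up to a constant, its width in direction $u$ is therefore at least

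$$\max\{Q\|u\|^{-\beta'},\ Q^{-a}\|u\|\}\ge Q^{(1-a\beta')/(1+\beta')}.$$

The right side tends to infinity. For large $p$, the flatness theorem gives an integer point $\alpha\in p\theta+\mathcal C$. Take $\theta_p=\alpha/p$. ■

### C. Rounding with Adjustable Totals

When the totals move, the direction in which they move the load depends on the chosen split. We handle this by showing that the loads of all nearby allowed routings, slightly smoothed, approximate a positive density.

*Lemma 8:* Suppose every user has at most two active paths. Let $0<\sigma<1$ and $1<\tau<\gamma_\sigma$. For almost every $(s,\theta)$ and every neighborhood $\mathcal O$ of $\theta$, for most $p$ there are $s'$ and $\theta'\in\Theta_p\cap\mathcal O$ with

$$\|s'-s\|\le p^{-\sigma\tau},\qquad\|P(\theta')s'-P(\theta)s\|\le p^{-\tau}.$$

*Proof:* Put $\varepsilon=p^{-\tau}$ and $\rho=p^{-\sigma\tau}$. Number the users so that $1,\dots,k$ have two active paths. Each of their matrices $B^i$ is one column $v_i$, and these columns span $V$. Let $M(\theta):D\to V$ be the restriction of $P(\theta)$.

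In fixed orthonormal bases of $D$ and $V$, the minors of $[v_1\ \cdots\ v_k\ M(\theta)]$ are polynomials in $\theta$. Almost every $\theta$ avoids the zeros of those that are not identically zero. By countability, it suffices to treat one open ball $\mathcal O$ whose closure lies in the interior of $\Theta$ and avoids these zeros, and to restrict $s$ to a compact box $S\subset\mathbb R^n_{>0}$.

Choose a smooth probability density $\phi$ that is positive exactly on $\mathcal O$. Choose smooth probability densities $\psi$ and $\chi$ supported in the unit balls of $D$ and $V$. (If $D=0$, let $\psi$ be the point mass.) Let $f_s$ be the density on $V$ obtained by pushing $\phi$ forward under $T_s$. It is positive on $T_s\mathcal O$. Let $F_s$ be the density of

$$T_s\theta'+\rho M(\theta')\delta+\varepsilon e,$$

where $\theta'\in\Theta_p$ has weight $p^{-k}\phi(\theta')$, and $\delta$ and $e$ independently have densities $\psi$ and $\chi$. If $F_s(T_s\theta)>0$, the required pair exists with $s'=s+\rho\delta$. We will prove that, for some $\zeta>0$,

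$$\int_S\|F_s-f_s\|_{L^2(V)}^2\,ds=O(p^{-\zeta}). \tag{5}$$

For each $\eta>0$, the set of $(s,z)$ with $f_s(z)\ge\eta$ and $F_s(z)=0$ then has measure $O(p^{-\zeta})$. The result follows from Lemma 5, since preimages of null sets under $(s,\theta)\mapsto(s,T_s\theta)$ are null.

We prove (5) by Plancherel's theorem. Write $\mathbf e(t)=\exp(-2\pi\sqrt{-1}\,t)$. For $y\in V$, we have $\hat f_s(y)=\hat\phi(T_s^Ty)$ and

$$\hat F_s(y)=\hat\chi(\varepsilon y)\,p^{-k}\sum_{\theta'\in\Theta_p}\phi(\theta')\,\hat\psi(\rho M(\theta')^Ty)\,\mathbf e(y\cdot T_s\theta'). \tag{6}$$

*Low frequencies.* Poisson summation turns (6) into

$$\hat F_s(y)=\hat\chi(\varepsilon y)\int\psi(\delta)\,\mathbf e\Big(\rho\,y\cdot\sum_i\delta_ir_i\Big)\sum_{u\in\mathbb Z^k}\hat\phi(T_{s+\rho\delta}^Ty-pu)\,d\delta.$$

For $s'$ near $S$, the norm $\|T_{s'}^Ty\|$ is uniformly comparable to $\|y\|$. Choose a constant $b>0$ such that this norm is at most $p/2$ when $\|y\|\le bp$. In that range, the terms with $u\ne0$ total $O(p^{-j})$ for every $j$. The term with $u=0$ differs from $\hat f_s(y)$ by $O(\rho(1+\|y\|)^{-j})$, because $\varepsilon\le\rho$ and both $\hat\phi$ and its gradient decay rapidly. These frequencies contribute $O(\rho^2)$ to (5). Beyond this range $\hat f_s$ is negligible, so it remains to bound $\hat F_s$ there.

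*High frequencies.* Bound the indicator of $S$ above by a smooth compactly supported function, expand the square of (6), and integrate over $s$. The oscillating factor of a pair $\theta',\theta''$ integrates to

$$O\Big(\prod_{i=1}^k\big(1+|\theta_i'-\theta_i''|\,|v_i\cdot y|\big)^{-2}\Big).$$

Bound the factor $\hat\psi$ belonging to $\theta''$ by 1, and sum over $\theta''$ using

$$\frac1p\sum_{|j|\le p}(1+|jt|/p)^{-2}=O(g(t)),\qquad g(t)=\min\Big\{1,\ \frac1p+\frac1{|t|}\Big\}.$$

It now suffices to bound the following integral by a negative power of $p$, uniformly in $\theta'\in\mathcal O$:

$$\int_{\|y\|>bp}|\hat\chi(\varepsilon y)|^2\,|\hat\psi(\rho M(\theta')^Ty)|\prod_{i=1}^kg(v_i\cdot y)\,dy. \tag{7}$$

Fix $\lambda$ with $\tau<\lambda<\gamma_\sigma$. By rapid decay, we may restrict (7) to $\|y\|\le p^\lambda$ and $\|M(\theta')^Ty\|\le p^{\sigma\lambda}$. Divide this set dyadically, by the sizes of the numbers $|v_i\cdot y|$, into $O(\log^kp)$ regions. Each region has labels $a_i\in[0,\lambda]$ such that, throughout it,

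$$|v_i\cdot y|=O(p^{a_i}),\qquad g(v_i\cdot y)=O(p^{-\min\{a_i,1\}}).$$

Since $\|y\|>bp$ and the $v_i$ span $V$, we may take $\max_ia_i\ge1$.

Fix one region. Define

$$Z_t=\operatorname{span}\{v_i\mid a_i\le t\},\quad d_t=d(Z_t),\quad h_t=h(Z_t),\quad m_t=\#\{i\mid a_i>t\}.$$

Give each column of $M(\theta')$ the label $\sigma\lambda$. Select a basis of $V$ greedily from these columns and the $v_i$, in increasing order of label. By the choice of $\mathcal O$, its determinant is bounded away from zero. The volume of the region is therefore at most a constant times $p$ raised to the sum of the selected labels.

The number of selected labels exceeding $t$ is $d_t$ for $t<\sigma\lambda$. It is $h_t$ for $t\ge\sigma\lambda$, because every set of columns has its generic rank on $\mathcal O$. Also, $\sum_i\min\{a_i,1\}=\int_0^1m_t\,dt$. The region thus contributes $O(p^H)$ to (7), where

$$H=\int_0^{\sigma\lambda}d_t\,dt+\int_{\sigma\lambda}^\lambda h_t\,dt-\int_0^1m_t\,dt.$$

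The functions $d_t$ and $h_t$ are nonincreasing. So is $m_t-d_t$, since adding a vector raises a dimension by at most one. Let bars denote averages over $[0,1]$ if $\sigma\lambda\ge1$, and over $[\sigma\lambda,1]$ otherwise. We claim that

$$H\le\sigma\lambda\bar d+(1-\sigma)\lambda\bar h-\bar m.$$

In the first case this follows directly from monotonicity. In the second case it follows from

$$\begin{aligned}H&=-\int_0^{\sigma\lambda}(m_t-d_t)\,dt-\int_{\sigma\lambda}^1m_t\,dt+\int_{\sigma\lambda}^\lambda h_t\,dt\\&\le-\sigma\lambda(\bar m-\bar d)-(1-\sigma\lambda)\bar m+(1-\sigma)\lambda\bar h.\end{aligned}$$

Finally, (2) gives $m_t\ge m(Z_t)\ge\gamma_\sigma(\sigma d_t+(1-\sigma)h_t)$, and $m_t\ge1$ for $t<1$. Hence

$$H\le(\lambda/\gamma_\sigma-1)\bar m\le\lambda/\gamma_\sigma-1<0.$$

Summing over the regions proves (5). ■

### D. The Exact Exponent

*Definition 2:* A pattern is

1) *rigid* if $D=0$, so that the bottleneck loads determine all totals;
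2) *elastic* if $P(\theta)$ has rank $q$ for some $\theta$, so that changes of totals can move the load in every direction;
3) *two-path* if every user has at most two active paths.

For instance, a pattern is elastic if each bottleneck can be assigned its own user with an active path that crosses no other bottleneck but this one.

*Theorem 9:* Consider linear utilities with any fixed weights and almost every $c$, or logarithmic utilities with almost every $(w,c)$.

1) For every pattern, $\mathrm{cost}(p)=O(p^{-\tau})$ for all $\tau<\gamma_1$.
2) If the pattern is rigid, elastic or two-path, the cost has exponent

$$\min_{Z\ne V}\frac{m(Z)}{h(Z)}\quad\text{(linear)},\qquad\min_{Z\ne V}\frac{2m(Z)}{d(Z)+h(Z)}\quad\text{(logarithmic)}.$$

For rigid patterns, the logarithmic statements also hold for any fixed weights and almost every $c$.

*Proof:* The lower bounds are Theorem 6. By (3), that theorem and Lemma 1 also hold for almost every $(w,c)$ in the logarithmic case.

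Use Lemma 3 to choose an interior optimum $(s,\theta)$ at which Lemma 7 holds and $P(\theta)$ has its maximum rank. In the two-path case, require also that Lemma 8 hold for all admissible rational $\sigma$ and $\tau$. Applying Lemma 2 to $(s,\theta_p)$ proves the first claim.

If the pattern is rigid, then $h=d$ and $\gamma=\gamma_1$, so the first claim suffices.

If it is elastic, then $h=0$, so $\gamma_0=\infty$ and $\gamma_{1/2}=2\gamma_1$. For large $p$, the matrices $P(\theta_p)$ have uniformly bounded right inverses. Thus for $0<\tau<\gamma_1$ there is $s'=s+O(p^{-\tau})$ with $P(\theta_p)s'=\bar c$. Its defect is zero for linear utility and $O(p^{-2\tau})$ for logarithmic utility.

If it is two-path and $\gamma=1$, ordinary rounding suffices. Otherwise take a rational $\tau\in(1,\gamma)$. For logarithmic utility, apply Lemma 8 with $\sigma=1/2$. For linear utility, apply it with a rational $\sigma>0$ so small that $\tau<\gamma_\sigma$. This is possible because (2) involves finitely many triples $(m,d,h)$. In both cases the defect is $O(p^{-\tau})$ for most $p$, and Lemma 2 applies. ■

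*Corollary 10:* For every network with linear utilities, almost every $w$, and almost every $c$, the cost has exponent $\gamma_1$ (read as $\infty$ if $V=0$).

*Proof:* Users with active paths satisfy $w_i=\mu\cdot r_i$ with $\mu\in V^\perp$. Hence $(w_1,\dots,w_n)\perp D$. For $w$ outside finitely many proper subspaces, every pattern that occurs is therefore rigid. ■

### E. Examples

Consider $K\ge2$ parallel links, with each user allowed a subset of them. Assume that these subsets form a connected hypergraph on the links and that all paths are active. All links are then bottlenecks. This pattern occurs on an open set of instances. Indeed, take any $x>0$ and capacities near $Ax$, with unit weights in the linear case or weights near $\|x^i\|_1$ in the logarithmic case.

If all $N$ users may use all links, then $V_i=V$ and $\gamma_1=N$. For $N\ge K$ the pattern is elastic, and the logarithmic exponent is $2N$.

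The weights must be generic here. With equal weights, all optimal totals equal $\bar s=\|c\|_1/N$. Lemma 2 then places $c_1$ within $O(\sqrt{\mathrm{cost}(p)})$ of a multiple of $\bar s/p$. So the cost is at least a constant times $\langle pc_1/\bar s\rangle^2/p^2$, however many users there are.

Next let every user have two links. The users are then the edges of a connected multigraph $\Gamma$ whose vertices are the links. Its *strength* [16] is

$$\operatorname{str}(\Gamma)=\min_{\mathcal P}\frac{\text{number of edges joining different parts of }\mathcal P}{|\mathcal P|-1},$$

where $\mathcal P$ ranges over vertex partitions with at least two parts. By the theorem of Tutte and Nash-Williams, this is the value of a maximum fractional packing of spanning trees.

*Corollary 11:* Assume this pattern, with instances generic as in Theorem 9. If $\Gamma$ contains a cycle, the exponent is $2\operatorname{str}(\Gamma)$ for logarithmic utility and $\infty$ for linear utility. If $\Gamma$ is a tree with $N$ edges, these exponents are $2N/(N+1)$ and $N$.

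*Proof:* Each $v_i$ is the difference of the unit vectors at the ends of edge $i$. Replacing $Z$ by the span of the $v_i$ that it contains preserves $m$ and does not decrease $d$ or $h$. Such spans correspond to partitions into connected parts. Here $m$ counts the crossing edges and $d=|\mathcal P|-1$. Splitting a part into its components adds no crossing edge, so $\gamma_1=\operatorname{str}(\Gamma)$.

If there is a cycle, each vertex can be assigned its own incident edge, so the pattern is elastic.

For a tree, $m=d$ for all these spans. Assigning each edge to its end farther from a root shows that $h(0)=1$. If $Z$ contains some $v_i$, then $Z$ and column $i$ of $P(\theta)$ span the unit vectors at both ends of edge $i$. Assigning the other edges away from it gives $h(Z)=0$. Now substitute in (2). ■

TABLE I
EXPONENTS FOR GENERIC PARALLEL LINKS WITH ALL PATHS ACTIVE

| Users | Linear, unit weights | Logarithmic, generic weights |
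|---|---|---|
| $N\ge K$, each on all $K$ links | $\infty$ | $2N$ |
| Tree with $N$ edges | $N$ | $2N/(N+1)$ |
| Cycle on $K$ links | $\infty$ | $2K/(K-1)$ |
| Complete graph on $K\ge3$ links | $\infty$ | $K$ |

Table I lists some cases. The bound of [1] has exponent 1 in all of them.

### F. A Network with Exceptional Capacities

For special capacities, the cost can depend on the factorization of $p$. Take four users with unit linear utilities. User 1 has path rates $x_1,x_2,x_3$, and user 2 has path rates $y_1,y_2$. The other two have one path each, with rates $f_1$ and $f_2$. The link constraints are

$$\begin{array}{lll}x_1+x_2+x_3\le9,&y_1+f_1\le9,&y_2+f_2\le9,\\x_1+f_1\le9,&x_2+f_2\le9,&x_3+y_1+y_2\le9,\\f_1\le8,&f_2\le8,&y_1+y_2\le8.\end{array}$$

Each path meets at most one link in each row. The rows can thus be realized as three layers joined by links of ample capacity.

*Theorem 12:* In this network, $\mathrm{cost}(p)=0$ if and only if $p$ is composite. Along the primes, $\mathrm{cost}(p)=\Theta(p^{-2})$.

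*Proof:* Summing either of the first two rows bounds the throughput by 27. Any $x$ with sum 9 and all $x_j\ge1$ attains this value, with $y_j=x_j$ and $f_j=9-x_j$ for $j=1,2$.

Let $p=ab$ with $a,b\ge2$. Put $u=\lfloor a/2\rfloor/a$ and $v=\lfloor b/2\rfloor/b$, both in $[1/3,1/2]$. Then $x=9(uv,\ u(1-v),\ 1-u)$ is such a vector. Its split and the split $(v,1-v)$ of user 2 consist of multiples of $1/p$.

Conversely, suppose an allowed routing has throughput $27-\varepsilon$ with $\varepsilon\le1/4$. Each of the first six links has slack at most $\varepsilon$. Hence all $x_j\ge1-\varepsilon$, and $|y_j-x_j|\le\varepsilon$ for $j=1,2$. Write the split of user 1 as $\alpha/p$. Then $0<\alpha_1<\alpha_1+\alpha_2<p$, which rules out $p=1$. The first share of user 2 is a multiple of $1/p$ within $O(\varepsilon)$ of $\alpha_1/(\alpha_1+\alpha_2)$. If $p$ is prime, these two fractions are distinct, so they differ by at least $p^{-2}$.

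For the upper bound, let $p$ be large and odd. Choose an even $a$ within 1 of $2p/3$. Put $\alpha=(a/2+1,\ a/2-1,\ p-a)$, $x=9\alpha/p$ and $f_j=9-x_j$. Give user 2 the total $x_1+x_2$ and the first share $(p+3)/(2p)$. This share differs from $\alpha_1/a$ by $|2p-3a|/(2pa)=O(p^{-2})$. The throughput is 27 and every overload is $O(p^{-2})$. Scaling down all rates completes the proof. ■

## V. Conclusion

For generic capacities, the order $1/p$ is tight only when the bottlenecks determine the total rate and part of the split of a single user. Otherwise joint rounding does better. For generic instances with rigid, elastic or two-path patterns, formula (2) gives the exact exponent. This settles the exponent for every network with generically weighted linear utilities.

Two cases remain open. For patterns outside these three classes, we have only the bounds with exponents $\gamma_1$ and $\gamma$, which differ by a factor of at most two for logarithmic utility. For logarithmic utility with prescribed weights and a pattern that is not rigid, Theorems 4 and 6 still hold, but the example with equal weights shows that (2) need not be the exponent.
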